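# The Computational Price of Distributional Outcomes in Wasserstein Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein policy learning, each potential outcome is a distribution on the line, and a policy is scored by a utility of the barycenter it induces. Huang, Leung, Wu and Zhang (2026) showed that $N$ observations give regret $\widetilde O(\sqrt{V/N})$ for a class of Natarajan dimension $V$, just as for scalar outcomes. We ask what regret can be reached in a given running time. We answer for decision trees on a fixed number of covariates, where the scalar problem takes polynomial time. For Lipschitz quantile curves and utilities, any time budget $T$ above a fixed polynomial in $N$ gives regret $O(\sqrt{V/N}+(\log T)^{-3/2})$. Under randomized Gap-ETH, the second term is optimal once trees may have $C\log T$ leaves. The best polynomial-time rate is then $(\log N)^{-3/2}$. For smooth utilities the sharp exponent is $3$, and expected quadratic utility is already a hardest case. We also find the exponents for all Hölder classes of quantile curves and prove an unconditional lower bound for black-box utilities. For concave utilities, we show that lotteries built from $n$ scalar policy problems have optimal excess regret $n^{-2}$.

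**Keywords:** policy learning, distributional outcome, computational–statistical gap

## 1 Introduction

Offline policy learning turns logged data into a rule that assigns treatments from covariates. With scalar outcomes, empirical welfare maximization has two virtues. Its regret is of minimax order (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Its objective is also a sum over units, so any solver for weighted classification can compute it.

Huang et al. (2026) let each outcome be a probability distribution and maximize a utility of the policy's Wasserstein barycenter. They ask whether this infinite-dimensional outcome carries a nonparametric price, and find that the leading statistical rate is unchanged. Their learner, however, is an exact maximizer of an objective that is no longer a sum over units. We therefore ask: *what regret can be attained in time $T$?*

To separate the cost of the outcome from the cost of the policy class, we use decision trees on a fixed number of covariates. For example, suppose a clinic divides patients into bands of one risk score and chooses a dose for each band. There are three versions of its problem.

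- **A scalar outcome with a nonlinear utility of the mean.** A dynamic program tracks one running sum and reaches the statistical rate in polynomial time.
- **A distributional outcome scored patient by patient.** Each distribution becomes a number, and the problem is again scalar.
- **A distributional outcome scored through the barycenter.** At each quantile level, an excess in one band can offset a deficit in another. The dose choices are now coupled at every level.

We show that the third version is exponentially harder than the first two. The table lists the term that must be added to the statistical rate $\sqrt{V/N}$. Each entry has matching upper and lower bounds, in the senses made precise in Sections 4 and 5.

| Quantile curves | Lipschitz utility, time $T$ | Smooth utility, time $T$ | Concave utility, lottery from $n$ scalar problems |
|---|---|---|---|
| Lipschitz | $(\log T)^{-3/2}$ | $(\log T)^{-3}$ | $n^{-2}$ |
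| $\alpha$-Hölder | $(\log T)^{-(2+\alpha)/2}$ | $(\log T)^{-(2+\alpha)}$ | $n^{-(3+\alpha)/2}$ |
| Merely bounded | $(\log T)^{-1}$ | $(\log T)^{-2}$ | $n^{-3/2}$ |

**Organization.** Section 2 reviews earlier work. Section 3 sets up the model and bounds the effective dimension of the attainable barycenters. Section 4 gives the algorithms and Section 5 the lower bounds. Full proofs are in the appendices.

**Contributions.**

- We construct, in time $N^{O(1)}2^{O(k)}$, one menu of trees that is $O(k^{-(2+\alpha)/2})$-optimal on the sample for every Lipschitz utility. A new trimming rule for dynamic programs keeps all logarithmic factors out of the exponent.
- We prove matching lower bounds under Gap-ETH for three fixed, elementary utilities. They hold even if the output need not be a tree. For black-box Lipschitz utilities no hypothesis is needed.
- We find the optimal number of scalar problems needed to learn a lottery under a concave utility, for general policy classes. Our lower bounds show that neither concavity nor randomization alone removes the exponential cost.

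## 2 Related Works

**Policy learning beyond the mean.** The closest work is Huang et al. (2026), whose model and estimator we use. Wan, Li and Wu (2026) similarly find no additional statistical cost for Lipschitz risk functionals of a scalar outcome. Ai, Wu and Zhang (2026) study nonlinear welfare over sieves of policy classes. Zhou, Athey and Wager (2023) develop tree policies for scalar outcomes. To our knowledge, the trade-off between running time and regret has not been studied for distributional outcomes.

**Nonlinear objectives over dynamic programs.** The classical approach keeps one representative of each group of nearby states (Ibarra and Kim, 1975). Approximate Pareto sets (Papadimitriou and Yannakakis, 2000) and the scheme of Mittal and Schulz (2013) handle a fixed number of criteria. Applied to a grid of $1/\varepsilon$ quantile levels, classical trimming takes time $(N/\varepsilon)^{O(1/\varepsilon)}$. That bound does not give vanishing error in polynomial time. Bamas, Li and Rohwedder (2025) handle many packing constraints over a dynamic program, with violation factors that grow with the instance.

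Our algorithm combines trimming with balanced decompositions of trees (Brent, 1974). Its analysis uses a potential in the spirit of Blackwell (1956). The gain of $1/2$ in the exponent is familiar from the entropy of convex hulls (Carl, 1981). Our hardness proof uses the standard encoding of clauses as linear equations with slack variables. For related fine-grained hardness of closest vector problems, see Bennett, Golovnev and Stephens-Davidowitz (2017).

**Randomized rules and scalar oracles.** Narasimhan et al. (2022) optimize convex metrics of a $D$-dimensional confusion matrix over randomized classifiers. For nonsmooth metrics, first-order methods use $O(\varepsilon^{-2})$ calls to a cost-sensitive learner, and their ellipsoid method uses $O(D^2\log(D/\varepsilon))$. For Lipschitz quantile curves we need $O(\varepsilon^{-1/2})$ calls. Our method is a Gaussian version of the center-of-gravity method (Levin, 1965). Bounding the number of calls from below by the support size follows Agarwal et al. (2014).

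## 3 Policy Learning under a Time Budget

### 3.1 Notations and Assumptions

Covariates lie in $[0,1]^K$ and the action set is $\mathcal A=\{a_1,\dots,a_d\}$, with $d\ge2$. Each potential outcome $\mathcal Y[a]$ is a random probability measure on $[0,1]$. We observe $N\ge2$ i.i.d. triples $(X_i,A_i,\mathcal Y_i)$ and write $Q_i=\mathcal Y_i^{-1}$ for the quantile curves. Norms and inner products are those of $L_2[0,1]$.

**Assumption 1 (Identification).** We have $\mathcal Y=\mathcal Y[A]$, and $\mathcal Y[a]$ is independent of $A$ given $X$. The propensity $f_0(a|x)$ is known and at least $\underline f\in(0,1/d]$.

**Assumption 2 (Quantile regularity).** For a rational $\alpha\in[0,1]$ and a constant $\mathcal U\ge3$, almost surely
$$|\mathcal Y[a]^{-1}(t)-\mathcal Y[a]^{-1}(t')|\le\mathcal U|t-t'|^\alpha\qquad\text{for all }a\text{ and }t\ne t'.$$

Huang et al. assume $\alpha=1$. For $\alpha=0$ the assumption is vacuous. Let $\mathcal P_\alpha$ be the set of laws satisfying both assumptions. The positive constants $c,C$ may change from line to line. They depend only on $K,d,\underline f,\mathcal U,\alpha$ and, where it is used, on the constants in Gap-ETH.

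### 3.2 The Objective and the Model of Computation

On the line, $\mathcal W_2(\nu,\nu')=\|\nu^{-1}-\nu'^{-1}\|$. The barycenter $\mu(\pi)$ induced by a policy has quantile curve $q_\pi=\mathbb E\,\mathcal Y[\pi(X)]^{-1}$. For a stochastic policy, the expectation includes the random action. The regret against a class $\Pi$ of deterministic policies is
$$\mathcal R(\hat\pi)=\sup_{\pi\in\Pi}U(\mu(\pi))-U(\mu(\hat\pi)).$$

Let $V\ge1$ be the Natarajan dimension of $\Pi$. Our main class $\Pi_\Lambda$ consists of decision trees with at most $\Lambda\le N$ leaves and tests of the form $x_j\le\tau$. Counting labelings gives $\Lambda\le V\le C\Lambda\log(2\Lambda)$.

**Definition 3.** A utility $U$ is

- *Lipschitz* if it is $1$-Lipschitz for $\mathcal W_2$;
- *smooth* if $U(\nu)=\bar U(\nu^{-1})$, where $\bar U:L_2\to\mathbb R$ has a $1$-Lipschitz gradient and $\|\nabla\bar U(0)\|\le1$;
- *concave* if it is a concave function of the quantile curve.

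With $\mathrm{Unif}$ the uniform law on $[0,1]$, our three examples are
$$U_-(\nu)=-\mathcal W_2(\nu,\mathrm{Unif}),\qquad U_+(\nu)=\mathcal W_2(\nu,\mathrm{Unif}),\qquad U_{\rm quad}(\nu)=\int\big(y-\tfrac12y^2\big)\,d\nu(y).$$
The first is Lipschitz and concave, the second is Lipschitz, and the third is smooth and concave.

A learner may read covariates, propensities and values $Q_i(t)$, given as rationals of length polynomial in $N$ and the length of $t$. It may evaluate the utility, and its gradient if it is smooth, at step functions. We treat these evaluations as exact oracle calls. For the three examples they can be computed to any precision in polynomial time, so no oracle is needed. A learner *runs in time $T$* if training, and each evaluation of the output policy, take at most $T$ steps.

### 3.3 Outcome Complexity: Effective Dimension

For a curve $Q$, let $Q^{(n)}(t)=Q(\lceil nt\rceil/n)$. Fix a power of two $J$, and let $H$ be the space of step functions on $J$ equal bins. For a set of units $I\subseteq[N]$ and a labeling $\sigma:I\to\mathcal A$, define
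$$z_i=\frac{Q_i^{(J)}}{f_0(A_i|X_i)},\qquad s(\sigma)=\frac1N\sum_{i\in I}\mathbf 1\{A_i=\sigma_i\}z_i,\qquad \Gamma_I=\frac1N\sum_{i\in I}z_i\otimes z_i .$$
We write $s(\pi)$ when $\sigma=(\pi(X_i))_{i\le N}$. This is the inverse-propensity estimator of Huang et al. on a grid. The following form of their statistical bound is routine.

**Proposition 4.** The error $\mathrm{err}=\sup_{\pi\in\Pi}\|s(\pi)-q_\pi\|$ satisfies $\mathbb E\,\mathrm{err}\le C\sqrt{V/N}+J^{-1/2}$.

The next proposition is the source of all our exponents.

**Proposition 5.** (i) If $\sigma$ labels $I'\subseteq I$, then $\langle x,s(\sigma)\rangle^2\le\frac{|I'|}N\langle x,\Gamma_Ix\rangle$ for all $x\in H$.

(ii) The $j$th largest eigenvalue of $\Gamma_I$ is at most $C\frac{|I|}Nj^{-(2+\alpha)}$.

Thus all estimated barycenters lie in one ellipsoid with semi-axes $O(j^{-(2+\alpha)/2})$. For Lipschitz curves, only $O(\varepsilon^{-2/3})$ directions matter at accuracy $\varepsilon$, although a quantile grid needs order $1/\varepsilon$ points.

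## 4 Main Results

**Algorithmic barrier: accumulated rounding.** Projecting on the $k$ leading directions is not enough for a sharp bound. A dynamic program rounds at every merge, and these errors add up. Refining its grid to compensate makes the base of the exponential grow. We must therefore make the errors cancel.

### 4.1 Regret Upper Bound for Deterministic Policies

**Theorem 6.** Let $\Pi=\Pi_\Lambda$ and $k\ge1$. Put $\beta=(2+\alpha)/2$ if $U$ is Lipschitz, and $\beta=2+\alpha$ if $U$ is smooth. There is a deterministic learner that runs in time $N^C2^{Ck}$, returns $\hat\pi\in\Pi_\Lambda$, and satisfies
$$\sup_{\mathcal P_\alpha}\mathbb E\,\mathcal R(\hat\pi)\le C\Big(\sqrt{V/N}+k^{-\beta}\Big).$$
In the Lipschitz case, $\hat\pi$ is selected from a menu of at most $2^{Ck}$ trees that does not depend on $U$.

**Proof sketch.** The proof is in Appendix B. We cut trees recursively into pieces containing at most half as many units. By Proposition 5, smaller pieces have fewer significant directions.

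When a direction stops being significant, we stop recording its value and attach a linear price to it. Among partial trees whose recorded values nearly agree, we keep the cheapest for each price vector. The number of recorded directions decays geometrically with depth, so $2^{O(k)}$ price vectors suffice. In the analysis, prices are chosen to oppose the error accumulated so far. The errors in priced directions then add in squares.

**Interpretation.** Any budget $T\ge N^{2C}$ gives regret $O(\sqrt{V/N}+(\log T)^{-\beta})$. The menu can be built before the decision maker states a Lipschitz utility. The construction applies to every class with the recursive structure of Definition B.1.

### 4.2 Regret Upper Bound for Lotteries

A *lottery* over $\Pi$ gives each unit a policy drawn independently from a finitely supported distribution. Its quantile curve is the corresponding average of the curves $q_\pi$. A *scalar solver* takes rewards $r_{i,a}$ and returns a policy in $\Pi$ maximizing $\sum_ir_{i,\pi(X_i)}$.

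**Theorem 7.** Let $\Pi$ be any class, let $U$ be Lipschitz and concave, and let $n\ge1$. With at most $Cn$ calls to a scalar solver, one can find a lottery over the returned policies whose expected regret, against the best lottery over $\Pi$, is at most
$$C\Big(\sqrt{V/N}+n^{-(3+\alpha)/2}\Big).$$

**Proof sketch.** The proof is in Appendix C. Each call weights the quantile levels by a vector $w$ and rules out a halfspace of such vectors. We query the centroid of a Gaussian measure on the remaining set, so each call removes a fixed fraction of its mass. Until the lottery is nearly optimal, the remaining set contains an intersection of slabs. Proposition 5 shows that this intersection has too much mass to survive $Cn$ calls.

**Interpretation.** For Lipschitz curves, $O((N/V)^{1/4})$ scalar problems give the full statistical rate. The theorem counts solver calls only and does not charge for computing centroids. For trees and $U_-$, the standard first-order method with $O(\varepsilon^{-2})$ calls already finds a lottery in polynomial time.

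## 5 Computational Lower Bound

We use the randomized gap exponential time hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Assumption 8 (Gap-ETH).** There are $\delta,\zeta>0$ for which no randomized algorithm solves the following problem in time $O(2^{\delta m})$ with success probability $2/3$. Given a 3-CNF formula with $m$ clauses, decide whether it is satisfiable or every assignment violates at least $\zeta m$ clauses.

A *time budget* is a nondecreasing integer function $T(N)\ge N$ that is computable in time polynomial in $T(N)$ and satisfies $T(N+1)\le T(N)^2$ for large $N$.

**Theorem 9.** Under Assumption 8, there are $c,C>0$ with the following property. Let $T$ be a time budget and let $\Pi=\Pi_{\Lambda(N)}$ with $\Lambda(N)\ge C\log T(N)$. Every randomized learner running in time $T(N)$ satisfies
$$\sup_{\mathcal P_\alpha}\mathbb E\,\mathcal R(\hat\pi)\ge c\,(\log T(N))^{-\beta}\quad\text{for infinitely many }N$$
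in each of these cases:

1. $U=U_-$, the output is any deterministic policy, and $\beta=(2+\alpha)/2$.
2. $U=U_{\rm quad}$, the output is any deterministic policy, and $\beta=2+\alpha$.
3. $U=U_+$, the output is any stochastic policy, and $\beta=(2+\alpha)/2$.

The next two bounds need no complexity hypothesis.

**Theorem 10.** (a) Let $T\ge2$ and $\Pi=\Pi_\Lambda$ with $\Lambda\ge C\log T$. There is a law in $\mathcal P_\alpha$ under which every learner that accesses $U$ through at most $T$ evaluations has expected regret at least $c(\log T)^{-(2+\alpha)/2}$ for some Lipschitz $U$. The learner may know the law and return any stochastic policy.

(b) For every integer $n\ge1$, there are a law in $\mathcal P_\alpha$ and a class with $V\le\log_2(8n)$ for which the following holds under $U_-$. Every lottery on at most $n$ policies falls short of the best lottery by at least $cn^{-(3+\alpha)/2}$.

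**Proof sketch.** The proofs are in Appendix D. We build $m$ pairs of staircase quantile curves whose differences are orthogonal. The barycenter's distance from $\mathrm{Unif}$ is then proportional to the residual of a system of $m$ linear equations in the policy's actions. Violating a constant fraction of these equations moves the barycenter by order $m^{-(2+\alpha)/2}$. We encode a formula in the equations and take $m$ proportional to $\log T$.

**Corollary 11.** Suppose that Gap-ETH holds and $\alpha=1$. Let $\Lambda(N)$ be computable in polynomial time, with $\Lambda(N)/\log N\to\infty$ and $\Lambda(N)\le N^{0.99}$. For Lipschitz utilities, polynomial time suffices for regret $O((\log N)^{-3/2})$ and does not suffice for $o((\log N)^{-3/2})$. For smooth utilities the same holds with exponent $3$.

This follows from Theorem 6 with $k=\log_2N$ and Theorem 9 with polynomial $T$.

**Interpretation.** With $\Lambda=\lceil\log^2N\rceil$, the learner of Huang et al. has regret $\widetilde O(N^{-1/2})$. Under Gap-ETH, no polynomial-time learner attains any polynomial rate. The hard instances are randomized trials with one discrete covariate. In cases 1 and 2, some tree induces exactly the uniform distribution.

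Case 2 shows the effect of aggregating first. Maximizing $\mathbb E\,U_{\rm quad}(\mathcal Y[\pi(X)])$ is a single scalar problem, whereas maximizing $U_{\rm quad}(\mu(\pi))$ is hard. Finally, Theorem 10(b) shows that Theorem 7 is optimal among learners that mix the solver's answers.

## 6 Conclusion

Distributional outcomes carry a nonparametric price in computation, even where they carry none in samples. For tree policies we determined this price up to constant factors, as a function of the running time and the regularity of the curves and the utility. Concavity together with randomization removes the exponential cost.

The constants in our algorithm are large, and its exponent of $N$ grows with $K$. We have not determined the trade-off when $\Lambda$ is much smaller than $\log T$. Cases 1 and 2 of Theorem 9 use discrete covariates. With continuous covariates, a deterministic policy outside $\Pi$ can imitate a lottery, and we leave open the cost of insisting on a tree in that setting.

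## Appendix A. Proofs of Propositions 4 and 5

Let $Q:[0,1]\to[0,1]$ be nondecreasing and let $n\le J$ be a power of two. The increments $o_1,\dots,o_n$ of $Q$ across $n$ equal bins sum to at most one. Hence
$$\max\big\{\|Q-Q^{(n)}\|^2,\ \|Q^{(J)}-Q^{(n)}\|^2\big\}\le\frac1n\sum_jo_j^2\le\frac1n\max_jo_j.\tag{1}$$

**Proof of Proposition 4.** We adopt the usual measurability conventions for suprema. Assumption 1 gives $\mathbb E s(\pi)=q_\pi^{(J)}$, which is within $J^{-1/2}$ of $q_\pi$ by (1). With independent random signs $\xi_i$, symmetrization gives
$$\mathbb E\sup_\pi\|s(\pi)-\mathbb Es(\pi)\|\le\frac2N\,\mathbb E\sup_\pi\Big\|\sum_i\xi_i\mathbf 1\{A_i=\pi(X_i)\}z_i\Big\|.$$

Condition on the sample. Since $\|z_i\|\le1/\underline f$, a randomly signed sum of $n$ of these vectors has norm above $t\sqrt n/\underline f$ with probability at most $2e^{-t^2/2}$ (Pinelis, 1994). The process therefore has sub-Gaussian increments in the Euclidean distance between indicator vectors.

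The sets $\{(x,a):\pi(x)=a\}$ have VC dimension $O(V\log d)$ (Ben-David et al., 1995). Their empirical $L_2$ covering numbers at radius $r\le1$ are thus at most $(C/r)^{CV}$ (Haussler, 1995). Dudley's chaining bound makes the last expectation at most $C\sqrt{VN}$. ∎

**Proof of Proposition 5.** Part (i) is the Cauchy–Schwarz inequality.

For (ii), write $\lambda_j$ for the eigenvalues. The case $j=1$ follows from $\operatorname{tr}\Gamma_I\le\underline f^{-2}|I|/N$. For $2\le j\le J$, choose a power of two $n\in(j/4,j/2]$, and let $P$ project on the step functions with $n$ bins. By the variational principle for eigenvalues, (1) and Assumption 2,
$$\frac j2\lambda_j\le\sum_{l>n}\lambda_l\le\frac1N\sum_{i\in I}\|z_i-Pz_i\|^2\le\frac{|I|}N\,\frac{\mathcal U}{\underline f^2}\,n^{-1-\alpha}.\qquad∎$$

## Appendix B. Proof of Theorem 6

Put $\varepsilon=k^{-(2+\alpha)/2}$. After changing $k$ by a bounded factor, we may assume that $1/\varepsilon$ is a power of two. Take $J=\varepsilon^{-4}$.

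### Step I: Decomposing the policy class

**Definition B.1.** Fix an integer $b\ge2$. A *halving scheme* of size $S\ge N$ for a set $\Sigma$ of labelings of $[N]$ has at most $S$ subproblems at each level $\ell\ge0$. A subproblem $g$ consists of a set $I_g\subseteq[N]$ and a nonempty set $\Sigma_g$ of labelings of $I_g$. We require the following.

1. Level $0$ has one subproblem, namely $([N],\Sigma)$.
2. Each $g$ has at most $S$ *splits*. A split partitions $I_g$ into a part with prescribed labels and the unit sets of at most $b$ subproblems of the next level. The set $\Sigma_g$ consists exactly of the concatenations of labelings that arise from its splits.
3. Each $g$ at level $\ell$ has a *container* $\bar I_g\supseteq I_g$ with $|\bar I_g|\le b2^{-\ell}N$. Level $\ell$ uses at most $b^{\ell+1}$ distinct containers.
4. These objects, other than the sets $\Sigma_g$, can be listed in time $S$ per level. Any sum $\sum_ir_{i,\sigma_i}$ can be minimized over any $\Sigma_g$ with $S$ additions and comparisons.

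**Lemma B.2.** Let $\kappa_i(a)$ be integers of absolute value at most $M\ge1$, and let $\kappa$ be an integer. Let $\Sigma$ be the set of sample labelings by trees in $\Pi_\Lambda$ that satisfy $\sum_i\kappa_i(\sigma_i)=\kappa$. One can decide in time $(NM)^C$ whether $\Sigma$ is empty. If it is not, it has a halving scheme of size $(NM)^C$ with $b=16^K$.

*Proof.* A *box* is the set of units in an axis-parallel rectangle. There are at most $(N+1)^{2K}$ boxes. We may assume that every node $x$ of a tree holds a nonempty box $R_x$.

A tree on $R$ *with hole* $R'$ has one distinguished leaf that holds exactly $R'$ and carries no action. We write $R'=\emptyset$ for a tree without a hole. The subproblem $(R,R',n,\kappa')$ consists of the labelings of $R\setminus R'$ by such trees that have at most $n\le\Lambda$ action leaves and counter total $\kappa'$. Level $\ell\ge1$ contains all nonempty subproblems with $|R\setminus R'|\le2^{-\ell}N$. Level $0$ contains $([N],\emptyset,\Lambda,\kappa)$.

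*Splits.* Let $\tau=2^{-\ell-1}N$, and consider a tree from a subproblem at level $\ell$.

Suppose first that it has no hole. Descend from the root as long as some child holds more than $\tau$ units, and stop at $x$. The tree on $R$ with hole $R_x$ labels at most $\tau$ units. If $x$ is a leaf, prescribe its label. Otherwise each of its two subtrees holds at most $\tau$ units. This gives at most three pieces.

Now suppose that it has a hole. Let $x$ be the last node on the path from the root to the hole with $|R\setminus R_x|\le\tau$. If $x$ is the hole, the whole tree is one piece of the next level. Otherwise let $y$ be the child of $x$ on the path, and let $y'$ be its sibling. The tree on $R$ with hole $R_x$ and the tree on $R_y$ with hole $R'$ each label at most $\tau$ units. The subtree at $y'$ has no hole and at most $2\tau$ units, so we cut it as before. This gives at most five pieces.

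As splits we take all patterns of these forms in which the leaf budgets total at most $n$ and the counters total $\kappa'$, including the prescribed leaf. A pattern is specified by a bounded number of boxes, tests, actions and integers, so there are at most $(NM)^C$ patterns. Every tree arises from a pattern. Conversely, any trees for the pieces of a pattern glue together into a tree of the subproblem.

*Containers.* Sort the units by each coordinate, breaking ties arbitrarily. A box is then an intersection of $K$ rank intervals. Divide each ranking into at most $2^\ell$ blocks of length at most $\lceil2^{-\ell}N\rceil$.

Round the intervals of $R$ outward to whole blocks, obtaining $R^+$. Round those of $R'$ inward, obtaining $R^-$. The container is $R^+\setminus R^-$. Each of the $4K$ endpoints adds at most $2^{-\ell}N$ units, so its size is at most $(4K+1)2^{-\ell}N$. There are at most $(4^\ell+1)^{2K}\le b^{\ell+1}$ containers.

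*Linear minimization.* An optimal tree is either a single leaf or a root test followed by optimal trees on two smaller boxes. Recursing over tests and over divisions of $n$ and $\kappa'$ takes $(NM)^C$ operations. The same recursion detects empty subproblems. ∎

Taking all counters to be zero gives a scheme for $\Pi_\Lambda$ itself. We always store a labeling together with a tree that realizes it.

The lemma also justifies the scalar claim in Section 1. If the outcomes are point masses, each $z_i$ is a constant. Take $\kappa_i(a)=\lfloor N\mathbf 1\{A_i=a\}z_i\rfloor$ and keep one tree for each attainable total. This approximates every $s(\pi)$ within $1/N$ in polynomial time.

### Step II: Trimming with prices

Fix a halving scheme and set
$$\theta=\tfrac78,\qquad\gamma_\ell=\theta^\ell\varepsilon,\qquad\delta_\ell=(2b)^{-\ell}.$$
A *history* at level $\ell$ is a sequence $h=(\bar I_0,\dots,\bar I_\ell)$ with one container from each level. Let $h^-$ omit the last entry. Write $P_E$ for the orthogonal projection on $E$.

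**Subspaces.** Set $E_\emptyset=H$. Given $E_{h^-}$, choose a basis of it that diagonalizes the quadratic form $\langle x,\Gamma_{\bar I_\ell}x\rangle-\gamma_\ell^2\|x\|^2$. Let $G_h$ be the span of the basis vectors at which the form is nonpositive. Let $E_h$ be the orthogonal complement of $G_h$ in $E_{h^-}$. Directions in $E_h$ will be recorded, and those in $G_h$ will be priced.

Suppose that $h$ ends in $\bar I_g$, and put $\rho_g=|I_g|/N$. The form is nonpositive on $G_h$, so Proposition 5(i) gives
$$\|P_{G_h}s(\sigma)\|\le\sqrt{\rho_g}\,\gamma_\ell\qquad\text{for all }\sigma\in\Sigma_g.\tag{2}$$

The form is positive definite on the span of the remaining basis vectors. Hence $\dim E_h$ is at most the number of eigenvalues of $\Gamma_{\bar I_\ell}$ above $\gamma_\ell^2$. By Proposition 5(ii) and $32/49\le\theta^3$,
$$\dim E_h\le C\big(2^{-\ell}\gamma_\ell^{-2}\big)^{1/(2+\alpha)}\le Ck(32/49)^{\ell/3}\le Ck\theta^\ell.\tag{3}$$
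We can therefore fix a level $L\le C\log(2k)$ at which every $E_h$ is $\{0\}$.

**Prices.** Let $Z_h\subset G_h$ be a $\delta_\ell$-net of the unit ball of $G_h$. At level $0$ take $Z_h=\{0\}$. At later levels take a grid with at most $(C/\delta_\ell)^{\dim G_h}$ points. Define the price sets by $\Omega_\emptyset=\{0\}$ and $\Omega_h=\Omega_{h^-}+Z_h$.

**Cells.** Let $D=\dim E_h$ and $\eta=\delta_\ell\varepsilon$. Partition $E_h$ by a rectangular grid with sides between $\eta/(4\sqrt D)$ and $\eta/\sqrt D$. Each cell has diameter at most $\eta$. If $D=0$, there is one cell.

**Lists.** For each subproblem $g$ and each history $h$ ending in $\bar I_g$, we compute a list $\mathcal L(g,h)\subseteq\Sigma_g$, working upward from level $L$.

- At level $L$, keep one minimizer of $\langle w,s(\sigma)\rangle$ over $\Sigma_g$ for each $w\in\Omega_h$.
- At a level $\ell<L$, form all *candidates*. A candidate is obtained by choosing a split and, for each of its pieces $g'$, a member of $\mathcal L(g',(h,\bar I_{g'}))$. Group the candidates by the cell containing $P_{E_h}s(\sigma)$. In each group, keep one minimizer of $\langle w,s(\sigma)\rangle$ for each $w\in\Omega_h$.

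The *menu* is the list at level $0$.

**Lemma B.3.** Each list has at most $2^{Ck}$ members, and the algorithm takes time $S^C2^{Ck}$.

*Proof.* For $\ell\ge1$ we have $\dim G_h\le\dim E_{h^-}$. Thus (3) gives
$$\log|\Omega_h|\le\sum_{\ell\ge1}Ck\theta^{\ell-1}(\ell+1)\le Ck.$$

Next we count the occupied cells. By Proposition 5, the vectors $P_{E_h}s(\sigma)$ lie in an ellipsoid in $E_h$ with semi-axes $a_j\le C\varepsilon\max\{1,k/j\}^{3/2}$. All cells meeting it lie in the ellipsoid with semi-axes $2(a_j+\eta)$. The unit ball in dimension $D$ has volume at most $(C/\sqrt D)^D$. Comparing volumes bounds the number of occupied cells by
$$\prod_{j\le D}C\Big(1+\frac{a_j}\eta\Big)\le\Big(\frac C{\delta_\ell}\Big)^D\prod_{j\le k}\Big(\frac kj\Big)^{3/2}\le2^{Ck}.$$
Here we used $\prod_{j\le k}(k/j)\le e^k$ and $D(\ell+1)\le Ck$, which follows from (3). This proves the bound on the lists.

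There are at most $(L+1)b^{(L+1)(L+2)/2}\le2^{Ck}$ histories. Each list is formed from at most $S2^{Cbk}$ candidates. The number of arithmetic operations is therefore at most $S^C2^{Ck}$.

All operations can be carried out over the rationals. The forms are diagonalized by symmetric Gaussian elimination. The grids use orthogonal rational bases, scaled to have lengths in $[1/2,1]$. Each level of subspaces multiplies bit lengths by $J^{O(1)}$, and $J^{O(L)}\le2^{Ck}$. ∎

### Step III: Cancellation of errors

Define $\phi_\gamma(x)=\sqrt{\gamma^2+\|x\|^2}$. This function is $1$-Lipschitz and has Hessian at most $\gamma^{-1}$ times the identity. As a function of the pair $(\gamma,x)$, it is homogeneous and subadditive.

**Lemma B.4.** Let $g$ be at level $\ell\le L$ and let $h$ end in $\bar I_g$. For all $\sigma^*\in\Sigma_g$, $w\in\Omega_{h^-}$ and $r\in H$, there is $\sigma\in\mathcal L(g,h)$ such that $\Delta=s(\sigma)-s(\sigma^*)$ satisfies
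$$\langle w,\Delta\rangle+\phi_{\gamma_\ell}(r+P_{E_{h^-}}\Delta)-\phi_{\gamma_\ell}(r)\le128\rho_g\gamma_\ell+6\delta_\ell\varepsilon.\tag{4}$$

*Proof.* We use downward induction on $\ell$. Abbreviate $\gamma=\gamma_\ell$, $\rho=\rho_g$, $G=G_h$ and $E=E_h$. Choose $z\in Z_h$ within $\delta_\ell$ of $P_G\nabla\phi_{\gamma/8}(r/8)$, and put $w'=w+z\in\Omega_h$.

Consider any $\sigma\in\Sigma_g$. Since $P_{E_{h^-}}=P_G+P_E$ and $\frac18+\theta=1$, homogeneity and subadditivity give
$$\phi_\gamma(r+P_{E_{h^-}}\Delta)-\phi_\gamma(r)\le\big[\phi_{\gamma/8}(r/8+P_G\Delta)-\phi_{\gamma/8}(r/8)\big]+\big[\phi_{\theta\gamma}(\theta r+P_E\Delta)-\phi_{\theta\gamma}(\theta r)\big].$$
By (2), $\|P_G\Delta\|\le2\sqrt\rho\,\gamma\le2\varepsilon$. The Hessian bound shows that the first bracket is at most
$$\langle z,\Delta\rangle+\delta_\ell\|P_G\Delta\|+\frac4\gamma\|P_G\Delta\|^2\le\langle z,\Delta\rangle+2\delta_\ell\varepsilon+16\rho\gamma.$$
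It therefore suffices to find $\sigma\in\mathcal L(g,h)$ with
$$F(\Delta):=\langle w',\Delta\rangle+\phi_{\theta\gamma}(\theta r+P_E\Delta)-\phi_{\theta\gamma}(\theta r)\le112\rho\gamma+4\delta_\ell\varepsilon.\tag{5}$$

If $\ell=L$, then $P_E=0$, and the minimizer kept for $w'$ has $F(\Delta)\le0$.

If $\ell<L$, take a split that produces $\sigma^*$. Let $g_1,\dots,g_p$ be its pieces, with $p\le b$, and let $\sigma_j^*$ be the restrictions of $\sigma^*$. Apply the induction hypothesis to the pieces in order. For piece $j$, use the history $(h,\bar I_{g_j})$, the price $w'$, and the offset
$$r_j=\theta r+P_E(\Delta_1+\dots+\Delta_{j-1}),$$
where $\Delta_1,\dots,\Delta_{j-1}$ are the differences obtained for the earlier pieces.

The resulting labelings concatenate to a candidate $\sigma'$ with difference $\Delta'=\sum_j\Delta_j$. When the $p$ inequalities are added, the potential terms telescope. Since $\sum_j\rho_{g_j}\le\rho$,
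$$F(\Delta')\le128\rho\theta\gamma+6b\delta_{\ell+1}\varepsilon=112\rho\gamma+3\delta_\ell\varepsilon.$$

Let $\sigma$ be the labeling kept for the price $w'$ in the cell of $\sigma'$. Then $\langle w',\Delta\rangle\le\langle w',\Delta'\rangle$ and $\|P_E(\Delta-\Delta')\|\le\delta_\ell\varepsilon$. Hence $F(\Delta)\le F(\Delta')+\delta_\ell\varepsilon$, which proves (5). ∎

At level $0$, inequality (4) with $w=r=0$ reads $\sqrt{\varepsilon^2+\|\Delta\|^2}\le135\varepsilon$. Thus
$$\text{for every }\sigma^*\in\Sigma,\text{ the menu contains }\sigma\text{ with }\|s(\sigma)-s(\sigma^*)\|\le135\varepsilon.\tag{6}$$

### Step IV: From the menu to regret

**Lipschitz utilities.** Let $\bar U(x)$ be the utility of the measure whose quantile curve is the isotonic projection of $x$. This function is $1$-Lipschitz and agrees with $U$ on quantile curves. Build the menu for $\Pi_\Lambda$ and select a tree that maximizes $\bar U(s(\pi))$. By (6),
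$$\mathcal R(\hat\pi)\le2\,\mathrm{err}+135\varepsilon.$$
Proposition 4, with $J^{-1/2}=\varepsilon^2$, gives the claim.

**Smooth utilities.** Start with the same menu. For each member $\sigma_0$, put
$$u=\nabla\bar U(s(\sigma_0)),\qquad\kappa_i(a)=\big\lfloor\varepsilon^{-2}\mathbf 1\{A_i=a\}\langle u,z_i\rangle\big\rfloor.$$
These integers have absolute value at most $C\varepsilon^{-2}$. For each attainable counter total, build a further menu using Lemma B.2. Select the maximizer of $\bar U(s(\pi))$ over all these menus. The total time is still $N^C2^{Ck}$.

Given a tree labeling $\sigma^*$, choose $\sigma_0$ with $\|s(\sigma_0)-s(\sigma^*)\|\le135\varepsilon$. One of the further menus for $\sigma_0$ contains a labeling $\sigma$ with the same counter total as $\sigma^*$ and with $\|\Delta\|\le135\varepsilon$. Equality of the totals gives $|\langle u,\Delta\rangle|\le\varepsilon^2$. By smoothness,
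$$\bar U(s(\sigma^*))-\bar U(s(\sigma))\le|\langle u,\Delta\rangle|+135\varepsilon\|\Delta\|+\tfrac12\|\Delta\|^2\le C\varepsilon^2.$$

Finally, $\bar U$ is $C$-Lipschitz on the ball of radius $1/\underline f$, which contains every $s(\pi)$ and $q_\pi$. Hence $\mathcal R(\hat\pi)\le C\,\mathrm{err}+C\varepsilon^2$, and Proposition 4 completes the proof. ∎

## Appendix C. Proof of Theorem 7

We use two published facts.

- A halfspace whose boundary passes through the centroid of a log-concave density has probability between $1/e$ and $1-1/e$ (Lovász and Vempala, 2007).
- Under a centered Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities (Šidák, 1967).

Put $\varepsilon=n^{-(3+\alpha)/2}$ and take $J\ge\varepsilon^{-2}$. Extend the utility by $\bar U(x)=\sup_\nu\{U(\nu)-\|x-\nu^{-1}\|\}$. This function is concave and $1$-Lipschitz, and it agrees with $U$ on quantile curves.

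By Proposition 5, the finite set $\mathcal S=\{s(\pi):\pi\in\Pi\}$ lies in a centered ellipsoid $\mathcal E\subset H$ with semi-axes $a_j\le Cj^{-(2+\alpha)/2}$. For $\mathcal S'\subseteq\mathcal S$, define
$$\operatorname{val}(\mathcal S')=\max_{\operatorname{conv}\mathcal S'}\bar U,\qquad F_{\mathcal S'}(w)=\max_{s\in\mathcal S'}\langle w,s\rangle+\max_{x\in\mathcal E}\{\bar U(x)-\langle w,x\rangle\}.$$
Then $F_{\mathcal S'}(w)\ge\operatorname{val}(\mathcal S')$ for every $w$. The minimax theorem also gives
$$\min_{\|w\|\le1}F_{\mathcal S'}(w)=\max_{s\in\operatorname{conv}\mathcal S',\ x\in\mathcal E}\{\bar U(x)-\|s-x\|\}=\operatorname{val}(\mathcal S').\tag{7}$$

**The algorithm.** Let $\mathcal G$ be the centered Gaussian law on $H$ with variance $1/n$ in every direction. Set $\mathcal K_1=H$.

At step $t$, let $w_t$ be the centroid of $\mathcal G$ restricted to $\mathcal K_t$. Let $s_t$ and $x_t$ attain the two maxima in $F_{\mathcal S}(w_t)$. Finding $s_t$ takes one solver call. Put
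$$u_t=s_t-x_t\in2\mathcal E,\qquad\mathcal K_{t+1}=\mathcal K_t\cap\{w:\langle u_t,w-w_t\rangle\le0\}.$$
If $u_t=0$, then $\bar U(s_t)=F_{\mathcal S}(w_t)\ge\operatorname{val}(\mathcal S)$, and we return this policy. Otherwise, after $m$ steps, we return the lottery attaining $\operatorname{val}(\mathcal S_m)$, where $\mathcal S_m=\{s_1,\dots,s_m\}$.

**The number of steps.** Suppose that $\operatorname{val}(\mathcal S_m)<\operatorname{val}(\mathcal S)-\varepsilon$. Let $w^*$ attain the minimum in (7) for $\mathcal S_m$. For each $t\le m$,
$$\operatorname{val}(\mathcal S_m)\ge\bar U(x_t)+\langle w^*,u_t\rangle=F_{\mathcal S}(w_t)+\langle u_t,w^*-w_t\rangle.$$
Thus $\langle u_t,w^*-w_t\rangle<-\varepsilon$. It follows that $\mathcal K_{m+1}\supseteq w^*+\mathcal D$, where
$$\mathcal D=\{y:|\langle u_t,y\rangle|\le\varepsilon\text{ for all }t\le m\}.$$
The set $\mathcal D$ is symmetric and $\|w^*\|\le1$. Averaging the Gaussian density at $w^*+y$ and $w^*-y$ therefore gives $\mathcal G(w^*+\mathcal D)\ge e^{-n/2}\mathcal G(\mathcal D)$.

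Let $\mathcal G'$ be the centered Gaussian law with standard deviations $\min\{n^{-1/2},\varepsilon/(4a_j)\}$ along the axes of $\mathcal E$. Under $\mathcal G'$, each $\langle u_t,y\rangle$ has standard deviation at most $\varepsilon/2$. Šidák's inequality gives $\mathcal G'(\mathcal D)\ge0.95^m$. Moreover,
$$\frac{d\mathcal G'}{d\mathcal G}\le\prod_j\max\Big\{1,\frac{4a_j}{\varepsilon\sqrt n}\Big\}\le\prod_j\max\{1,Cn/j\}^{3/2}\le e^{Cn}.$$
Combining these estimates,
$$(1-1/e)^m\ge\mathcal G(\mathcal K_{m+1})\ge e^{-Cn}\,0.95^m.$$

This forces $m\le Cn$. After a sufficiently large multiple of $n$ steps, the lottery is therefore $\varepsilon$-optimal on the sample. The bound $\mathrm{err}$ also holds for convex combinations of policies, so the regret is at most $2\,\mathrm{err}+\varepsilon$. Proposition 4 completes the proof. ∎

## Appendix D. Proofs of Theorems 9 and 10

### Step I: Orthogonal staircases

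Write $\mathrm{id}(t)=t$ for the quantile curve of $\mathrm{Unif}$.

**Lemma D.1.** For every power of two $m\ge4$, there are quantile curves $Q_{j,\pm1}=\bar Q_j\pm\psi_j$, $j\in[m]$, that take values in $[0,1]$ and satisfy Assumption 2. They are computable in time polynomial in $m$ and have the following properties.

1. $\frac1m\sum_j\bar Q_j=\mathrm{id}$.
2. The $\psi_j$ are orthogonal and have a common norm $\psi\ge m^{-(1+\alpha)/2}/7$.
3. At least $m/4$ of the $\psi_j$ are orthogonal to all affine functions.

*Proof.* Let $B$ be the least power of two with $B\ge\max\{4,m^\alpha\}$. Then $B\le m$ and $B\le4m^\alpha$. Divide $[0,1]$ into $B$ equal blocks, and each block into $m/B$ cells of length $1/m$. Cell $(p,v)$ is the $v$th cell of block $p$.

Let $\mathsf H_{up}=(-1)^{u\cdot p}$, for $0\le u,p<B$, be the Sylvester–Hadamard matrix. Here $u\cdot p$ is the inner product of the binary expansions.

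Index the curves by pairs $j=(u,v)$. For $\xi=\pm1$, the curve $Q_{j,\xi}$ starts at zero and rises linearly by $1/B$ once in each block $p$. It does so on the first half of cell $(p,v)$ if $\xi\mathsf H_{up}=1$, and on the second half otherwise. Elsewhere it is constant.

Over an interval of length $h\le1/m$, this curve rises by at most $2mh/B\le2h^\alpha$. It stays within $1/B$ of $\mathrm{id}$, so for $h>1/m$ it rises by at most $h+2/B\le3h^\alpha$. Thus Assumption 2 holds.

The average $\bar Q_j$ of the two curves rises linearly across each whole cell $(p,v)$. Every cell is used by exactly $B$ indices, which proves property 1.

The half-difference is $\psi_j=\sum_p\mathsf H_{up}\tau_{p,v}$, where $\tau_{p,v}$ is the tent of height $1/(2B)$ on cell $(p,v)$. The tents have disjoint interiors and the rows of $\mathsf H$ are orthogonal. Hence the $\psi_j$ are orthogonal, with $\psi^2=1/(12Bm)\ge m^{-1-\alpha}/48$.

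If $u$ has at least two nonzero bits, then $\sum_p\mathsf H_{up}=\sum_pp\,\mathsf H_{up}=0$, because $p$ is an affine function of its bits. The corresponding $\psi_j$ are orthogonal to affine functions. There are $B-1-\log_2B\ge B/4$ such $u$. ∎

### Step II: Encoding linear equations

Consider an array with $m$ rows and $r$ slots per row. Each slot holds either a signed variable $\pm y_l$, with $l\in[n]$, or a constant $\pm1$. Let $\omega_j(y)$ be the sum of row $j$. The array defines a law in $\mathcal P_\alpha$ as follows.

- Draw a slot uniformly at random, and let $j$ be its row.
- Set $X=(l/n,0,\dots,0)$ if the slot holds $\pm y_l$, and $X=0$ otherwise.
- Let $\xi(a)$ be the value of the slot when its variable equals $+1$ for $a=a_1$ and $-1$ for all other actions. Set $\mathcal Y[a]^{-1}=Q_{j,\xi(a)}$.
- Draw $A$ uniformly and independently.

A policy, possibly stochastic, determines $y\in[-1,1]^n$ through $y_l=2\Pr(\text{action }a_1\text{ at }l/n)-1$. Every $y\in\{\pm1\}^n$ is realized by a tree with $n$ leaves. Lemma D.1 gives
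$$q_\pi=\mathrm{id}+\frac1{rm}\sum_j\omega_j(y)\psi_j,\qquad\mathcal W_2(\mu(\pi),\mathrm{Unif})=\frac\psi{rm}\Big(\sum_j\omega_j(y)^2\Big)^{1/2}.\tag{8}$$

### Step III: Proof of Theorem 9

Take a 3-CNF formula with $m_0$ clauses. Repeat literals if necessary so that every clause has three, and encode *true* as $+1$. Give each clause six slots: its three literals, two new variables, and the constant $-1$. There are $n\le5m_0$ variables in all.

If a clause is satisfied, its new variables can be set so that the six slots sum to zero. If it is violated, their sum is at most $-2$. Let $\operatorname{viol}(y)$ be the number of violated clauses.

In each case below, let $m$ be the least power of two that is at least four times the number of rows required. Place these rows at indices with property 3 of Lemma D.1. Fill the remaining rows with constants that sum to zero. Then $m\le120m_0$.

We first bound the regret from below when the formula is satisfiable and $\Lambda\ge n$.

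**Cases 1 and 2.** Use one row of six slots per clause. Some tree induces exactly $\mathrm{Unif}$. By (8), a deterministic policy has
$$\mathcal R\ge\frac\psi{3m}\sqrt{\operatorname{viol}(y)}\qquad\text{under }U_-.\tag{9}$$
Since $q_\pi-\mathrm{id}$ is orthogonal to affine functions, $U_{\rm quad}(\mu(\pi))=\frac13-\frac12\|q_\pi-\mathrm{id}\|^2$. Therefore
$$\mathcal R\ge\frac{\psi^2}{18m^2}\operatorname{viol}(y)\qquad\text{under }U_{\rm quad}.\tag{10}$$

**Case 3.** For a clause with slots $\xi_1,\dots,\xi_6$, use the fifteen rows $(\xi_p,-\xi_{p'})$ with $p<p'$. Thus $r=2$. For signs,
$$\sum_{p<p'}(\xi_p-\xi_{p'})^2=36-\Big(\sum_p\xi_p\Big)^2.$$
Hence $\Phi(y)=\sum_j\omega_j(y)^2$ satisfies $\Phi(y)\le36m_0-4\operatorname{viol}(y)$ on $\{\pm1\}^n$, and some tree attains $36m_0$.

Given a stochastic policy, draw one action at each of the $n$ covariate values. This yields $Y\in\{\pm1\}^n$ with mean $y$. By convexity, $\Phi(y)\le36m_0-4\,\mathbb E\operatorname{viol}(Y)$. So (8) gives
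$$\mathcal R=\frac\psi{2m}\Big(6\sqrt{m_0}-\sqrt{\Phi(y)}\Big)\ge\frac{\psi}{6m\sqrt{m_0}}\,\mathbb E\operatorname{viol}(Y)\qquad\text{under }U_+.\tag{11}$$

By (9)–(11) and Markov's inequality, there is $c_0>0$ with the following property in all three cases. If the expected regret is at most $c_0m_0^{-\beta}$, then with probability at least $3/4$ the extracted assignment violates fewer than $\zeta m_0$ clauses.

**The reduction.** Suppose that a learner running in time $T(N)$ has worst-case expected regret below $c(\log T(N))^{-\beta}$ for all large $N$.

Simulating a sample, running the learner, and extracting and checking an assignment take time at most $(m_0T(N))^{c_1}$, for an absolute constant $c_1\ge1$. The uniform draws can be simulated within this bound with total failure probability below $1/12$.

Let $N$ be the largest integer with $T(N)\le2^{\delta m_0/(4c_1)}$. For large $m_0$, the condition $T(N+1)\le T(N)^2$ gives
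$$\log_2T(N)\ge\frac{\delta m_0}{8c_1}.$$
A sufficiently large $C$ in the theorem now ensures $\Lambda(N)\ge5m_0$. A sufficiently small $c$ ensures expected regret at most $c_0m_0^{-\beta}$.

Run the procedure for every sample size up to $2^{\delta m_0/(4c_1)}$, a range that includes $N$. Abandon any run that exceeds $m_0^{c_1}2^{\delta m_0/4}$ steps. Accept if some extracted assignment violates fewer than $\zeta m_0$ clauses.

The total time is $O(2^{\delta m_0})$. A satisfiable formula is accepted with probability at least $2/3$. A formula in which every assignment violates at least $\zeta m_0$ clauses is never accepted. This contradicts Assumption 8. ∎

### Step IV: Proof of Theorem 10

Use the array with $r=1$ whose $j$th row holds $y_j$. Then $q_y=\mathrm{id}+\frac1m\sum_jy_j\psi_j$. Put $a=\psi/\sqrt m\ge m^{-(2+\alpha)/2}/7$.

**(a)** Let $m\ge4$ be the least power of two with $e^{m/8}\ge2(T+1)$. Then $m\le C\log T\le\Lambda$.

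The Varshamov–Gilbert bound provides at least $e^{m/8}$ sign vectors at pairwise Hamming distance at least $m/4$. Their curves $q_y$ are at distance at least $a$ from one another. The Lipschitz utilities
$$U_y(\nu)=\max\{0,\ a/2-\|\nu^{-1}-q_y\|\}$$
are therefore positive on disjoint sets.

Fix the sample and the learner's random bits, and run the learner with every utility query answered by zero. At most $T+1$ of the $U_y$ are positive at a query or at the barycenter of the output. For every other $y$, the run with utility $U_y$ is identical and has regret $a/2$. Averaging over $y$ and the randomness shows that some $U_y$ gives expected regret at least $a/4$.

**(b)** Let $m$ be the power of two in $[4n,8n)$. Let $\Pi$ consist of $m$ policies whose sign vectors are the rows of an $m\times m$ Hadamard matrix. Then $V\le\log_2m$, and the vectors $q_\pi-\mathrm{id}$ are orthogonal with norm $a$.

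A lottery with weights $p$ thus has utility $-a(\sum_\pi p_\pi^2)^{1/2}$. The uniform lottery has utility $-a/\sqrt m$. A lottery on at most $n\le m/4$ policies has utility at most $-2a/\sqrt m$. The gap is at least $a/\sqrt m\ge cn^{-(3+\alpha)/2}$. ∎
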